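\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{De}{Definition}[section]
\newtheorem{assp}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{expl}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\law}{\mathcal{L}^1}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Short proofs of well-posedness, propagation of chaos and a Razumikhin
theorem for monotone McKean--Vlasov SFDEs with common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Li and Yuan studied McKean--Vlasov stochastic functional differential
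equations (MV-SFDEs) with common noise whose diffusion coefficients are
Lipschitz and whose drift is continuous, one-sided Lipschitz and bounded on
bounded sets. We give short proofs of their main results. The drift is
integrated path by path, so no existence theory for stochastic equations is
needed. One moment inequality then gives well-posedness for initial data with a
moment of order $p\ge2$, and conditional propagation of chaos in $L^q$,
$2\le q<p$, at the rate of independent samples. For a drift of polynomial growth
and initial data with enough moments, the Razumikhin theorem follows from a
first-crossing argument. It holds if the Lyapunov function $V$ does not depend
on time, or if $LV$ has a well-defined integral over time and sample space along
the solution. The original proof uses the latter condition tacitly. An example
shows that, for time-dependent $V$, the theorem is false without it.
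\end{abstract}

\section{Introduction}

This paper concerns the MV-SFDE with common noise
\begin{align}\label{eq}
\dd X(t)=f(X_t,\law(X(t)))\,\dd t+g(X_t,\law(X(t)))\,\dd B_t
+g^0(X_t,\law(X(t)))\,\dd B^0_t,\quad t\ge0.
\end{align}
Here $X_t=\{X(t+\theta):-\tau\le\theta\le0\}$, and $\law(X(t))$ is the law of
$X(t)$ given the common noise. The equation describes a typical member of a
large population whose members remember their past and share a random
environment.

Without memory, the Lipschitz theory is in Carmona and Delarue \cite{CD}, and
monotone coefficients are treated by Kumar, Neelima, Reisinger and Stockinger
\cite{KNRS}. For path-dependent Lipschitz coefficients, see He and Yuan
\cite{HY}. The theorems considered here are due to Chen, Li and Yuan \cite{CLY},
who allow memory together with a one-sided Lipschitz drift.

As in \cite{KNRS}, the existence proof of \cite{CLY} freezes the random flow of
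measures, solves the resulting stochastic equation, and finds a fixed point
among flows. The frozen equation is itself nontrivial, because its coefficients
are random and its drift need not be locally Lipschitz. Such equations are
solved in the literature by Euler approximation and localization \cite{K},
combined in the functional case with stochastic Gronwall lemmas \cite{MS,RS}.
The stability proof of \cite{CLY}, following the line of Mao \cite{M}, is a case
analysis of the Dini derivative of a running maximum.

We freeze the diffusion term as well as the measure. What remains is a
deterministic equation with a continuous forcing term. The contributions are as
follows; Assumptions \ref{A1} and \ref{A2} (one-sided Lipschitz continuous
drift, bounded on bounded sets, and Lipschitz diffusion) hold throughout.
\begin{itemize}
\item Well-posedness for initial data in $L^p$, $p\ge2$, follows from one
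deterministic lemma, one moment inequality and one contraction on the whole time
interval. There is no frozen stochastic equation, Euler scheme, space of measure
flows or splicing of intervals.
\item The same theorem solves the particle system, and the same inequality gives
conditional propagation of chaos in $L^q$ for $2\le q<p$. No Yamada--Watanabe
theorem or exchangeability is used.
\item For a drift of polynomial growth and initial data with enough moments, the
Razumikhin estimate is obtained with the constant and rate of \cite{CLY}, under
the proviso on $V$ explained next. No case analysis and no continuity of $\E LV$
in time is used.
\end{itemize}

Two statements differ from their printed form in \cite{CLY}. First, the proof of
\cite[Theorem 5.1]{CLY} writes $\E\int LV\,\dd t=\int\E LV\,\dd t$, which
presupposes that the double integral exists. We prove that it exists when $V$
does not depend on time, and assume it otherwise. Section \ref{S6} shows that
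this assumption cannot be deleted. Second, we state propagation of chaos with
the best constant for independent samples. This gives the explicit rate of
\cite{CLY}, except at one borderline exponent which enters that rate through a
misprint in \cite{FG}; see Lemma \ref{FG}.

The ideas we combine have earlier sources. The pathwise treatment of
McKean--Vlasov equations with additive noise goes back to Tanaka \cite{T} and is
developed, for Lipschitz drifts, by Coghi, Deuschel, Friz and Maurelli
\cite{CDFM}. Solving the additive case first and then iterating on the diffusion
term is familiar for monotone stochastic PDEs; see, e.g., \cite{MSc}. The
coupling in Section \ref{S4} is Sznitman's \cite{S}, and the first-crossing
argument is the classical form of Razumikhin's method \cite{My,R}. Beyond
textbook tools, we quote only the empirical measure bound of \cite{FG} and the
chain rule of \cite{CD}, both of which \cite{CLY} also quotes.

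Section \ref{S2} fixes the setting. Section \ref{S3} proves well-posedness,
Section \ref{S4} treats the particle system, and Section \ref{S5} proves the
Razumikhin theorem. Section \ref{S6} contains the counterexample, on which no
proof depends, and Section \ref{S7} concludes.

\section{Preliminaries}\label{S2}

Let $\tau>0$ and $C=C([-\tau,0];\R^d)$, with supremum norm $\|\cdot\|$. Matrices
carry the Hilbert--Schmidt norm, and $A'$ is the transpose of $A$. For a path
$x$, put $x^*(t)=\sup_{-\tau\le s\le t}|x(s)|$. We write $\cP_p$ for the
probability measures on $\R^d$ with a finite $p$th moment, $\W_p$ for the
Wasserstein distance, and $\mu(\chi)=\int\chi\,\dd\mu$. The constant $K$ may
change from line to line.

For $i=0,1$, let $(\Omega^i,\cF^i,(\cF^i_t),\mathbb P^i)$ satisfy the usual
conditions, with expectation $\E^i$. Let $(\Omega,\cF,(\cF_t),\mathbb P)$ be the
usual augmentation of the product. The Brownian motions $B^0$ and $B$ live on
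$\Omega^0$ and $\Omega^1$ respectively, and may have any finite dimensions. Put
\[
W=(B,B^0),\qquad G=(g,g^0).
\]
Let $\LL_p(C)$ be the space of $C$-valued random variables with
$\E\|\phi\|^p<\infty$. The initial segment $\varsigma$ is $\cF^1_0$-measurable.

For a random vector $\xi$, let $\law(\xi)(\omega^0)$ be the law of
$\xi(\omega^0,\cdot)$. The obvious coupling and Jensen's inequality give
\begin{align}\label{couple}
\E\W_2^r(\law(\xi),\law(\eta))\le\E\big(\E^1|\xi-\eta|^2\big)^{r/2}
\le\E|\xi-\eta|^r,\qquad r\ge2.
\end{align}
If $Y$ is continuous and adapted with $\E Y^*(T)^2<\infty$, put
$\mu^Y_t=\law(Y(t))$. This process is a.s.\ continuous in $\cP_2$, by dominated
convergence under $\mathbb P^1$. It is $(\cF^0_t)$-adapted, by Fubini's theorem
and the usual conditions.

\begin{De}\label{sol}
A strong solution of \eqref{eq} is a continuous adapted process $X$ on
$[-\tau,\infty)$ with $X_0=\varsigma$ that satisfies \eqref{eq} in integral form
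and, for every $T>0$,
\[
\E X^*(T)^2<\infty,\qquad
\E\int_0^T\big(|f(X_t,\mu^X_t)|+|G(X_t,\mu^X_t)|^2\big)\dd t<\infty.
\]
\end{De}

The Lyapunov functions of \cite{CLY} are those to which the chain rule of
\cite{CD} applies. Below, $\partial_\mu$ denotes the Lions derivative.

\begin{De}
The class $\tilde C^{2,2,1}$ consists of the functions
$V:\R^d\times\cP_2\times[-\tau,\infty)\to[0,\infty)$ with the following
properties.
\begin{itemize}
\item[(i)] $V$, $\partial_tV$, $\partial_xV$ and $\partial_{xx}V$ are jointly
continuous.
\item[(ii)] $\partial_\mu V(y)$, $\partial_x\partial_\mu V(y)$,
$\partial_y\partial_\mu V(y)$ and $\partial^2_\mu V(y,z)$ have locally bounded
versions that are jointly continuous wherever $y,z\in\operatorname{supp}\mu$.
\item[(iii)] Their norms in $L^2(\mu)$, or $L^2(\mu\otimes\mu)$ for the last
one, are bounded on compact sets of $(x,\mu,t)$.
\end{itemize}
\end{De}

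We record a textbook fixed point theorem and the rate for independent samples.

\begin{lem}[Schaefer; {\cite[Theorem 11.3]{GT}}]\label{Sch}
Let $A$ be a continuous map of a Banach space into itself that sends bounded
sets to relatively compact sets. If the solutions of $y=\vartheta Ay$,
$0\le\vartheta\le1$, form a bounded set, then $A$ has a fixed point.
\end{lem}

\begin{lem}[{\cite[Theorem 1]{FG}}]\label{FG}
Let $2\le q<p$, and let $\rho_N$ be the empirical measure of $N$ independent
samples from $\rho$. Let $\varepsilon_N$ be the least number such that
$\E\W_q^q(\rho_N,\rho)\le\varepsilon_N\W_p^q(\rho,\delta_0)$ for all
$\rho\in\cP_p$. Then
\begin{align}\label{rate}
\varepsilon_N\le K_{d,p,q}
\begin{cases}
N^{-1/2}+N^{-(p-q)/p},& q>d/2,\ p\ne2q,\\
N^{-1/2}\log(1+N)+N^{-(p-q)/p},& q=d/2,\ p\ne2q,\\
N^{-q/d}+N^{-(p-q)/p},& q<d/2,\ p\ne dq/(d-q).
\end{cases}
\end{align}
\end{lem}

The last excluded value is printed as $d/(d-q)$ in \cite{FG} and \cite{CLY}. The
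value left out by the proof in \cite[Section 3, Step 4]{FG} is $dq/(d-q)$. Since
$\varepsilon_N$ is nonincreasing in $p$, it tends to $0$ for every $p>q$.

\section{The well-posedness}\label{S3}

We work under the assumptions of \cite{CLY}.

\begin{assp}\label{A1}
There is $L_1>0$ such that, for all $\phi,\psi\in C$ and $\mu,\nu\in\cP_2$, both
\[
\langle\phi(0)-\psi(0),f(\phi,\mu)-f(\psi,\nu)\rangle
\quad\text{and}\quad|G(\phi,\mu)-G(\psi,\nu)|^2
\]
are at most $L_1\big(\|\phi-\psi\|^2+\W_2^2(\mu,\nu)\big)$.
\end{assp}

\begin{assp}\label{A2}
The drift $f$ is continuous on $C\times\cP_2$ and bounded on bounded sets.
\end{assp}

In Assumption \ref{A1}, take $\nu=\delta_0$ and let $\psi$ be the constant path
$-f(\phi,\mu)/|f(\phi,\mu)|$, or $0$ if $f(\phi,\mu)=0$. This standard device
for monotone maps gives
\begin{align}\label{growth}
|f(\phi,\mu)|+\langle\phi(0),f(\phi,\mu)\rangle+|G(\phi,\mu)|^2
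\le K\big(1+\|\phi\|^2+\W_2^2(\mu,\delta_0)\big).
\end{align}
The same bound holds for $|G(\phi,\mu)|^2$ alone, since $G$ is Lipschitz.

\begin{thm}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\varsigma\in\LL_p(C)$ with
$p\ge2$. Then \eqref{eq} has a unique strong solution, and $\E X^*(T)^p<\infty$
for every $T>0$.
\end{thm}

Fix $T>0$. The proof uses two lemmas, the first of which is deterministic.

\begin{lem}\label{path}
Let Assumptions \ref{A1} and \ref{A2} hold. For $z\in C([-\tau,T];\R^d)$ and
$\mu\in C([0,T];\cP_2)$, the equation
\[
x(t)=z(t)+\int_0^{t\vee0}f(x_s,\mu_s)\,\dd s,\qquad-\tau\le t\le T,
\]
has a unique continuous solution $x=S(z,\mu)$. The map $S$ is continuous for the
uniform metrics, and $x(t)$ depends only on $z$ and $\mu$ up to time $t$.
\end{lem}

\begin{proof}
The difference $D$ of two solutions vanishes on $[-\tau,0]$ and satisfies
$\frac{\dd}{\dd t}|D|^2\le2L_1D^*(t)^2$. So $D=0$ by Gronwall's inequality. The
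same argument on $[-\tau,t]$ proves the last assertion.

For $y=x-z$, the equation reads $y=Ay$, where
$Ay(t)=\int_0^{t\vee0}f(y_s+z_s,\mu_s)\,\dd s$. By Assumption \ref{A2}, $A$ is
continuous. It sends bounded sets to bounded, uniformly Lipschitz sets, which
are relatively compact. Put $R=\sup_{0\le t\le T}|f(z_t,\mu_t)|$. If
$y=\vartheta Ay$ with $0\le\vartheta\le1$, then
\[
\frac{\dd}{\dd t}|y(t)|^2=2\vartheta\langle y(t),f(y_t+z_t,\mu_t)\rangle
\le2L_1\|y_t\|^2+2R|y(t)|\le(2L_1+1)y^*(t)^2+R^2.
\]
Hence $y^*(T)^2\le R^2Te^{(2L_1+1)T}$, and Lemma \ref{Sch} gives a solution.

If $(z^n,\mu^n)\to(z,\mu)$, this bound makes the corresponding $y^n$ uniformly
bounded, hence uniformly Lipschitz. Every limit point solves $y=Ay$, so
$y^n\to y$ by uniqueness.
\end{proof}

\begin{lem}\label{est}
Let $r\ge2$. Let $Z$ be continuous and adapted on $[-\tau,T]$, with
$\dd Z=b\,\dd t+\sigma\,\dd W$ on $[0,T]$. Suppose that, for a constant
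$\Lambda$ and a progressive process $h\ge0$,
\[
\langle Z(t),b(t)\rangle\vee|\sigma(t)|^2\le\Lambda\big(Z^*(t)^2+h(t)^2\big).
\]
Then, with $K$ depending only on $r$, $\Lambda$ and $T$,
\[
\E Z^*(t)^r\le K\Big(\E\|Z_0\|^r+\int_0^t\E h(s)^r\,\dd s\Big),\qquad0\le t\le T.
\]
\end{lem}

\begin{proof}
Assume that the right side is finite. Stopping $Z$ when $Z^*$ reaches $n$
preserves the hypothesis, so by monotone convergence we may assume
$\E Z^*(t)^r<\infty$. Put $Q(t)=\int_0^t(Z^*(s)^2+h(s)^2)\,\dd s$ and
$M=2\int\langle Z,\sigma\,\dd W\rangle$. It\^o's formula for $|Z|^2$ gives
\[
Z^*(t)^2\le\|Z_0\|^2+3\Lambda Q(t)+\sup_{s\le t}|M(s)|,\qquad
\langle M\rangle_t\le4\Lambda Z^*(t)^2Q(t).
\]
Raise this to the power $r/2$. The Burkholder--Davis--Gundy and Young
inequalities yield
\begin{align*}
\E Z^*(t)^r&\le K\E\big[\|Z_0\|^r+Q(t)^{r/2}+Z^*(t)^{r/2}Q(t)^{r/4}\big]\\
&\le\tfrac12\E Z^*(t)^r+K\E\big[\|Z_0\|^r+Q(t)^{r/2}\big].
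\end{align*}
Since $Q(t)^{r/2}\le K\int_0^t(Z^*(s)^r+h(s)^r)\,\dd s$, Gronwall's inequality
finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $H_p$ be the set of continuous adapted processes $Y$ on $[-\tau,T]$ with
$Y_0=\varsigma$ and $\E Y^*(T)^p<\infty$. It contains $\varsigma(\cdot\wedge0)$
and is complete for the distance $(\E(Y-\tilde Y)^*(T)^p)^{1/p}$. For
$Y\in H_p$, define
\[
z^Y(t)=\varsigma(t\wedge0)+\int_0^{t\vee0}G(Y_s,\mu^Y_s)\,\dd W_s,\qquad
\Phi Y=S(z^Y,\mu^Y).
\]
By Lemma \ref{path}, $U=\Phi Y$ is continuous and adapted, and it is the only
continuous process with
\[
\dd U(t)=f(U_t,\mu^Y_t)\,\dd t+G(Y_t,\mu^Y_t)\,\dd W_t,\qquad U_0=\varsigma.
\]
Thus $Y$ satisfies \eqref{eq} on $[0,T]$ if and only if $\Phi Y=Y$.

By \eqref{growth}, Lemma \ref{est} applies to $U$ with
$h=1+\|Y_t\|+\W_2(\mu^Y_t,\delta_0)$. With \eqref{couple}, this shows that
$U\in H_p$. By Assumption \ref{A1}, the lemma also applies to
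$\Phi Y-\Phi\tilde Y$ with $h=\|Y_t-\tilde Y_t\|+\W_2(\mu^Y_t,\mu^{\tilde Y}_t)$.
Using \eqref{couple} again,
\[
\E(\Phi Y-\Phi\tilde Y)^*(t)^p\le K\int_0^t\E(Y-\tilde Y)^*(s)^p\,\dd s.
\]
Therefore $\Phi^n$ has Lipschitz constant at most $((KT)^n/n!)^{1/p}$. So $\Phi$
has a unique fixed point $X$, the limit of the iterates. The case $p=2$ gives
uniqueness among all strong solutions. Since $T$ is arbitrary, $X$ is defined on
$[-\tau,\infty)$.

It remains to check the integrability in Definition \ref{sol}. For $G$ this is
clear. For $f$, It\^o's formula for $|X|^2$ and \eqref{growth} give
\[
2\int_0^T|f(X_t,\mu^X_t)|\,\dd t\le|\varsigma(0)|^2
+K\int_0^T\big(1+\|X_t\|^2+\W_2^2(\mu^X_t,\delta_0)\big)\dd t+M(T),
\]
where $M=2\int\langle X,G\,\dd W\rangle$. The right side is integrable, because
$\langle M\rangle_T^{1/2}\le X^*(T)^2+\int_0^T|G|^2\dd t$.
\end{proof}

\section{Conditional propagation of chaos and the stability equivalence}\label{S4}

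Let $(\varsigma^k,B^k)$, $k\ge1$, be independent copies of $(\varsigma,B)$ on
$\Omega^1$, and put $W^k=(B^k,B^0)$. Let $\bar X^k$ solve \eqref{eq} with data
$(\varsigma^k,W^k)$. The particle system is
\begin{align}\label{part}
\dd X^{k,N}(t)=f(X^{k,N}_t,\mu^N_t)\,\dd t+G(X^{k,N}_t,\mu^N_t)\,\dd W^k_t,
\qquad\mu^N_t=\frac1N\sum_{j=1}^N\delta_{X^{j,N}(t)},
\end{align}
with $X^{k,N}_0=\varsigma^k$ for $1\le k\le N$. Matching points with equal
indices gives
\begin{align}\label{emp}
\W_r^r\Big(\frac1N\sum_j\delta_{x^j},\frac1N\sum_j\delta_{y^j}\Big)
\le\frac1N\sum_j|x^j-y^j|^r.
\end{align}
Hence \eqref{part} is an equation of type \eqref{eq} in $\R^{dN}$, with no
measure argument, that satisfies Assumptions \ref{A1} and \ref{A2}. Theorem
\ref{T1} provides its unique solution and its moments.

\begin{thm}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold, let $2\le q<p$, and let
$\varsigma\in\LL_p(C)$. For every $T>0$ there is $K$, independent of $N$, such
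that for $1\le k\le N$,
\[
\E\sup_{0\le t\le T}|X^{k,N}(t)-\bar X^k(t)|^q
+\sup_{0\le t\le T}\E\W_q^q\big(\mu^N_t,\law(\bar X^k(t))\big)\le K\varepsilon_N.
\]
Here $\varepsilon_N$ is defined in Lemma \ref{FG} and obeys \eqref{rate}.
\end{thm}

\begin{proof}
We first show that the $\bar X^k$ are conditionally independent and identically
distributed. Call a family $(Y^k)$ \emph{symmetric} if
$Y^k=\Psi(\varsigma^k,W^k)$ a.s.\ for one Borel map $\Psi$. The pairs
$(\varsigma^k,W^k)$ have the same law. So symmetry passes to limits in
probability, since one subsequence converges a.s.\ for all $k$.

If $(Y^k)$ is symmetric, then $\mu^{Y^k}$ is a function of $B^0$ that does not
depend on $k$. The processes $z^{Y^k}$, formed with $(\varsigma^k,W^k)$, are
symmetric as limits of Riemann sums. Hence so are the $S(z^{Y^k},\mu^{Y^k})$.
Iterating from $\varsigma^k(\cdot\wedge0)$ shows that $(\bar X^k)$ is symmetric.

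Thus, for almost every $\omega^0$, the $\bar X^k(t)$ are independent under
$\mathbb P^1$, with a common law $\mu_t$. Their empirical measure $\nu^N_t$
therefore satisfies
\[
\E\W_q^q(\nu^N_t,\mu_t)\le\varepsilon_N\E^0\big(\E^1|\bar X^1(t)|^p\big)^{q/p}
\le K\varepsilon_N.
\]
Put $e(t)=\max_{k\le N}\E(X^{k,N}-\bar X^k)^*(t)^q$, which is finite. The
triangle inequality and \eqref{emp} give
\begin{align}\label{tri}
\E\W_q^q(\mu^N_t,\mu_t)\le K\big(e(t)+\varepsilon_N\big).
\end{align}
Apply Lemma \ref{est} to $X^{k,N}-\bar X^k$ with $h=\W_q(\mu^N_t,\mu_t)$, which
dominates $\W_2(\mu^N_t,\mu_t)$. This gives
$e(t)\le K\int_0^t(e(s)+\varepsilon_N)\,\dd s$. Gronwall's inequality and
\eqref{tri} prove the theorem.
\end{proof}

\begin{thm}\label{T3}
Under the hypotheses of Theorem \ref{T2}, for every $k$,
\[
\limsup_{t\to\infty}\lim_{N\to\infty}\frac1t\log\E|X^{k,N}(t)|^q
=\limsup_{t\to\infty}\frac1t\log\E|\bar X^k(t)|^q.
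\]
In particular, one side is negative if and only if the other is.
\end{thm}

\begin{proof}
By Theorem \ref{T2}, $\E|X^{k,N}(t)|^q\to\E|\bar X^k(t)|^q$ for each $t$.
\end{proof}

\section{The stability}\label{S5}

We add a growth condition. In \cite{CLY}, $f$ and $G$ are also required to
vanish at $(0,\delta_0)$; our proof does not use this.

\begin{assp}\label{A3}
There are $L_2>0$ and $l\ge2$ such that
$|f(\phi,\mu)|^2\le L_2(1+\|\phi\|^l+\W_2^2(\mu,\delta_0))$ on $C\times\cP_2$.
\end{assp}

Let $\phi\in\LL_2(C)$ and $\mu=\law(\phi(0))$. For $i=1,2$, let
$\phi_i=\phi(\omega^0,\omega^1_i)$, where $\omega^1_i$ ranges over a copy of
$\Omega^1$ with expectation $\E^1_i$, and put $y_i=\phi_i(0)$. For
$V\in\tilde C^{2,2,1}$, define
\begin{align*}
LV(\phi,\mu,t)={}&\partial_tV+\langle\partial_xV,f\rangle
+\tfrac12\tr(\partial_{xx}V\,GG')\\
&+\E^1_1\Big[\langle\partial_\mu V(y_1),f_1\rangle
+\tfrac12\tr\big(\partial_y\partial_\mu V(y_1)G_1G_1'\big)
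+\tr\big(\partial_x\partial_\mu V(y_1)g^0(g^0_1)'\big)\Big]\\
&+\tfrac12\E^1_1\E^1_2\tr\big(\partial^2_\mu V(y_1,y_2)g^0_1(g^0_2)'\big),
\end{align*}
whenever these expectations exist. The derivatives are taken at
$(\phi(0),\mu,t)$. A coefficient is evaluated at $(\phi,\mu)$, or at
$(\phi_i,\mu)$ if it has the subscript $i$.

For the solution $X$, write
\[
\mu_t=\law(X(t)),\quad v(t)=V(X(t),\mu_t,t),\quad u(t)=\E v(t),\quad
a(t)=LV(X_t,\mu_t,t).
\]
The chain rule \cite[Theorem 4.17]{CD} states the following. If
$\E\int_0^T(|f|^2+|G|^4)(X_t,\mu_t)\,\dd t<\infty$ for all $T$, then $a$ is
a.s.\ locally integrable and
\begin{align}\label{ito}
v(t)-v(0)-\int_0^ta(s)\,\dd s\quad\text{is a continuous local martingale.}
\end{align}

We consider functions $V$ for which there are positive constants
$q,c_1,\dots,c_4$ with
\begin{align}\label{V1}
c_1|x|^q+c_2\,\mu(|\cdot|^q)\le V(x,\mu,t)\le c_3|x|^q+c_4\,\mu(|\cdot|^q)
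\end{align}
for all $x$, $t$ and $\mu\in\cP_{q\vee2}$. The integral of $a$ over
$[0,T]\times\Omega$ is defined, possibly as $\pm\infty$, exactly when
\begin{align}\label{I}
\E\int_0^Ta(t)^+\dd t<\infty\quad\text{or}\quad\E\int_0^Ta(t)^-\dd t<\infty.
\end{align}

\begin{lem}\label{dyn}
Let Assumptions \ref{A1}--\ref{A3} hold, let $V\in\tilde C^{2,2,1}$ satisfy
\eqref{V1}, and let $\varsigma\in\LL_p(C)$ with $p\ge4\vee l\vee q$. Then $u$ is
continuous on $[-\tau,\infty)$. If \eqref{I} holds, then $\E a$ is integrable on
$[0,T]$ and $u(t)=u(0)+\int_0^t\E a(s)\,\dd s$ there.
\end{lem}

\begin{proof}
On $[-\tau,T]$, the continuous process $v$ is dominated by
$c_3X^*(T)^q+c_4\E^1X^*(T)^q$, which is integrable. So $u$ is continuous. Since
$p\ge4\vee l$, Theorem \ref{T1} and the growth of $f$ and $G$ allow us to use
\eqref{ito}. Choose stopping times $\pi_n\uparrow\infty$ that localize both the
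local martingale and $\int|a|$. Then
\[
\E v(t\wedge\pi_n)=u(0)+\E\int_0^{t\wedge\pi_n}a^+\dd s
-\E\int_0^{t\wedge\pi_n}a^-\dd s.
\]
The left side tends to $u(t)$. Both integrals increase with $n$. By \eqref{I}
one has a finite limit, hence so does the other. Fubini's theorem completes the
proof.
\end{proof}

\begin{thm}\label{T4}
Let Assumptions \ref{A1}--\ref{A3} hold, let $V\in\tilde C^{2,2,1}$ satisfy
\eqref{V1}, and let $\lambda>0$ and $\alpha>1$. Suppose that
\begin{align}\label{V2}
\E LV(\phi,\law(\phi(0)),t)\le-\lambda\E V(\phi(0),\law(\phi(0)),t)
\end{align}
for every $t\ge0$ and every $\cF_t$-measurable $\phi\in\LL_{q\vee2}(C)$ such that
\begin{align}\label{V3}
\E V(\phi(\theta),\law(\phi(\theta)),t+\theta)
<\alpha\E V(\phi(0),\law(\phi(0)),t),\qquad-\tau\le\theta\le0.
\end{align}
Let $\varsigma\in\LL_p(C)$ with $p\ge4\vee l\vee q$. If $V$ does not depend on
$t$, or if \eqref{I} holds for every $T$, then
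\[
\E|X(t)|^q\le\frac{c_3+c_4}{c_1+c_2}\,\E\|\varsigma\|^qe^{-\kappa t},\quad t\ge0,
\qquad\text{where }\kappa=\min\Big\{\lambda,\frac{\log\alpha}{\tau}\Big\}.
\]
\end{thm}

\begin{proof}
Assume first that \eqref{I} holds. Fix $0<\gamma<\kappa$, and put
$w(t)=e^{\gamma t}u(t)$ and $R_0=(c_3+c_4)\E\|\varsigma\|^q$. By \eqref{V1},
$w\le R_0$ on $[-\tau,0]$. Suppose that $w$ takes a value $R>R_0$, and let
$t_1>0$ be the first time it does. Then
\[
\max_{-\tau\le\theta\le0}u(t_1+\theta)\le e^{\gamma\tau}u(t_1)<\alpha u(t_1).
\]
By continuity, the strict inequality between the outer terms persists on some
interval $[t_0,t_1]$ with $0\le t_0<t_1$. There $\phi=X_t$ satisfies \eqref{V3},
so Lemma \ref{dyn} and \eqref{V2} give
$w'=e^{\gamma t}(\gamma u+\E a)\le0$ almost everywhere. Thus $w(t_0)\ge R$,
contrary to the choice of $t_1$. Hence $w\le R_0$. Now use
$(c_1+c_2)\E|X(t)|^q\le u(t)$ and let $\gamma\uparrow\kappa$.

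If $V$ does not depend on $t$, we derive \eqref{I} by testing \eqref{V2} at a
random time. From the increments of $B^0$ on $[T,T+1]$, construct a time $s$
uniform on $[0,T]$ and an independent event $E$ of probability $\epsilon>0$.
They are $\cF^0_{T+1}$-measurable and independent of $\cF_T$. Let $\phi=X_s$ on
$E$, and let $\phi$ be a constant path $x_0\ne0$ off $E$. Since $s$ and $E$
depend only on $\omega^0$,
\[
\E V(\phi(\theta),\law(\phi(\theta)))
=\frac\epsilon T\int_0^Tu(t+\theta)\,\dd t+(1-\epsilon)V(x_0,\delta_{x_0}).
\]
As $\epsilon\to0$, this tends to $V(x_0,\delta_{x_0})>0$ uniformly in $\theta$.
So \eqref{V3} holds at time $T+1$ for small $\epsilon$, and \eqref{V2} then says
in particular that $\E(LV)^+<\infty$ at $\phi$. On $E$ we have $LV=a(s)$, whence
$\frac\epsilon T\E\int_0^Ta(t)^+\dd t<\infty$.
\end{proof}

\begin{remark}
If $2\le q<p$, Theorem \ref{T3} transfers this exponent to the particle system,
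with the limit $N\to\infty$ taken first. The function
$V=|x|^2+\mu(|\cdot|^2)$ used in \cite[Section 6]{CLY} does not depend on time,
so \eqref{I} need not be checked for it.
\end{remark}

\section{Example}\label{S6}

This section shows that \eqref{I} cannot be omitted for time-dependent $V$. The
idea is to let $\E V$ rise along a Cantor set of times, where $LV$ does not
detect it.

\begin{expl}
Let $d=1$, $m=m(\mu)=\int x^2\,\mu(\dd x)$ and $\sigma(m)=2\sqrt2\,m/(1+m^2)$.
Consider
\[
\dd X(t)=-X(t)\,\dd t+\sigma\big(\E^1X(t)^2\big)\,\dd B_t.
\]
The map $r\mapsto\sigma(r^2)$ is Lipschitz, so Assumptions \ref{A1}--\ref{A3}
hold. The coefficients also vanish at $(0,\delta_0)$. The second moment solves
$\dot m=\sigma^2(m)-2m$, so $\E X(t)^2\equiv1$ when $\varsigma\equiv1$.
Nevertheless, we construct $V\in\tilde C^{2,2,1}$ that satisfies \eqref{V1} with
$q=2$, and \eqref{V2} with $\lambda=3/5$ for \emph{all} $t$ and
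$\phi\in\LL_2(C)$, with $\E|LV|<\infty$ in each case.

\emph{The flow.} If $X(0)$ has law $\mu$, then the law $\Theta_s\mu$ of $X(s)$
is that of $e^{-s}X(0)$ plus an independent centered Gaussian. Its variance is a
smooth function of $(s,m)$, positive for $s,m>0$. Since $g^0=0$, a function
$w(\mu,t)$ satisfies
\[
Lw=\frac{\dd}{\dd s}w(\Theta_s\mu,t+s)\Big|_{s=0},\qquad
L(Pw)=w\,LP+P\,Lw\quad\text{for }P=P(x,\mu).
\]

\emph{Cutoffs.} Choose smooth functions with values in $[0,1]$ as follows.
\begin{itemize}
\item $\zeta$ is supported in $J=[1/16,3]$ and equals $1$ on $[1/8,2]$. Then
$\sigma^2(m)\le m+2\zeta(m)$.
\item $\beta=0$ on $(-\infty,1]$ and $\beta=1$ on $[2,\infty)$.
\item $\chi_0\equiv1$, and for $n\ge1$, $\chi_n$ is nonzero and supported in
$(n,n+1)$.
\end{itemize}
Given $\eta_1,\dots,\eta_n>0$, put
\[
\Gamma_n(\mu)=\zeta(m)\prod_{j=1}^n\beta\Big(\frac{\mu(\chi_j)}{\eta_j}\Big),
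\qquad P_n(x,\mu)=\frac{\chi_n(x)\,\Gamma_n(\mu)}{\mu(\chi_n)},
\]
with $P_n=0$ where $\Gamma_n=0$. Both $P_n$ and $LP_n$ are bounded and vanish
for $m\notin J$. Choose $r_n>0$ with $r_n\sup(|P_n|+|LP_n|)\le2^{-n-7}$.

\emph{Parameters.} The number $r_0$ involves no $\eta_j$. Take the middle-thirds
Cantor measure of mass $2\ell$ on $[0,\ell]$, where $\ell=r_0/16$, and extend it
periodically. Its distribution function $F$, with $F(0)=0$, is uniformly
continuous and satisfies $|F(t)-2t|\le r_0/8$. Given $r_n$, choose $h_n>0$ with
$F(t+h_n)-F(t)\le r_n/2$ for all $t$, and set
\[
\eta_{n+1}=\tfrac12\inf\big\{(\Theta_{h_n}\mu)(\chi_{n+1}):m(\mu)\in J\big\}.
\]
This is positive, because $\mu([-2,2])\ge1/4$ and the Gaussian variance stays in
a compact subset of $(0,\infty)$. It determines $r_{n+1}$, so the recursion
continues.

Next take integers $j_0<j_1<\cdots$. For each interval at stage $j_n$ of the
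Cantor construction, put a smooth nonnegative bump of the same mass in its open
middle third. Let $b_n$ be the sum of these bumps, and $F_n(t)=\int_0^tb_n$. The
$b_n$, $n\ge0$, have disjoint supports. For $j_n$ large,
$|F_n-F|\le(r_n\wedge r_{n+1})/8$. Put $b_{-1}=2$ and $F_{-1}(t)=2t$, and define
\[
w_n(\mu,t)=F_n(t)-F_{n-1}(t)+\int_0^{h_n}b_n(t+s)
\Big[1-\beta\Big(\frac{(\Theta_s\mu)(\chi_{n+1})}{\eta_{n+1}}\Big)\Big]\dd s.
\]
Then $|w_n|\le r_n/4+3r_n/4=r_n$. For $m\in J$, the bracket vanishes at $s=h_n$.
Differentiating along the flow therefore gives
\begin{align}\label{tel}
\Gamma_n\,Lw_n=b_n(t)\Gamma_{n+1}-b_{n-1}(t)\Gamma_n.
\end{align}

\emph{The Lyapunov function.} Let
\[
V(x,\mu,t)=\tfrac12(x^2+m)+\sum_{n\ge0}P_n(x,\mu)\,w_n(\mu,t).
\]
The sum is locally finite in $x$. Moreover
$(\Theta_s\mu)(\chi_{n+1})=\int k(s,m,x)\,\mu(\dd x)$, where $k$ is smooth, with
derivatives in $(m,x)$ bounded for $s\le h_n$ and $m\in J$. So each term has
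continuous Lions derivatives of at most linear growth in each of $y$ and $z$,
locally uniformly in $(x,\mu,t)$. By the choice of $r_n$,
\[
\sum_n|w_n|\big(|P_n|+|LP_n|\big)\le2^{-6}\mathbf 1_J(m)\le m/4.
\]
Hence $x^2/2+m/4\le V\le x^2/2+3m/4$. This gives $V\in\tilde C^{2,2,1}$ and
\eqref{V1}.

For fixed $t$, at most three of the terms $P_n\,Lw_n$ are nonzero, and each is
bounded. So $\E|LV|<\infty$ for every $\phi\in\LL_2(C)$. Since
$\int P_n\,\dd\mu=\Gamma_n$, and \eqref{tel} telescopes to $-2\zeta(m)$,
\[
\E^1LV\le\sigma^2(m)-2m-2\zeta(m)+\frac m4\le-\frac{3m}4\le-\frac35\E^1V.
\]
Thus all the printed hypotheses of \cite[Theorem 5.1]{CLY} hold, for any
$\alpha>1$, while $\E X(t)^2$ does not decay.
\end{expl}

\section{Conclusions}\label{S7}

Under Assumptions \ref{A1} and \ref{A2}, the nonlinear drift in \eqref{eq} can
be integrated path by path. Well-posedness and conditional propagation of chaos
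then rest on the single inequality of Lemma \ref{est}. With Assumption \ref{A3}
and enough initial moments, the Razumikhin theorem reduces to a first-crossing
argument for $\E V$. The reduction needs condition \eqref{I}, which is automatic
for time-independent $V$ and cannot be dropped in general.

\end{document}
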